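# A short proof of asymptotic normality for the projected two-sample test under spiked covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xu compare two high dimensional normal means by deleting the leading sample principal components and applying the Chen–Qin statistic to what remains. Their main theorem gives its normal limit under local alternatives. This paper gives a short, self-contained proof of that theorem. The projected residual matrix differs from pure noise by a matrix of bounded rank and small norm, and this reduces the statistic to a single chi-squared variable. The proof needs no upper bound on the spikes and, under the null hypothesis, no lower bound. It also covers unequal covariance matrices, where the centring originally stated under alternatives needs a correction.

*Keywords:* high dimension, local alternative, low-rank perturbation, mean test, spiked covariance

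## 1. Introduction

Let $X_{k1},\dots,X_{kn_k}$, $k=1,2$, be independent samples from $N_p(\mu_k,\Sigma_k)$, with sample means $\bar X_k$ and sample covariance matrices $S_k$. The problem is to test

$$H_0:\mu_1=\mu_2\quad\text{vs.}\quad H_1:\mu_1\ne\mu_2$$

when $p$ grows with $n=n_1+n_2$. For an orthogonal projection matrix $P$, put

$$T(P)=\|P(\bar X_1-\bar X_2)\|^2-\frac1{n_1}\operatorname{tr}(PS_1)-\frac1{n_2}\operatorname{tr}(PS_2).$$

Chen and Qin (2010), following Bai and Saranadasa (1996), used $T(I_p)$. Its normal limit can fail when a few eigenvalues of $\Sigma_k$ are large. In *High-dimensional two-sample test under spiked covariance*, cited below as WX, Wang and Xu therefore project away the leading sample eigenvectors. Their main result is their Theorem 3, the normal limit under local alternatives when $\Sigma_1=\Sigma_2$. Their Theorem 2 is its null case, and their Theorem 4 is the resulting power formula.

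The proof in WX compares the statistic with an oracle version that knows the population eigenvectors. It bounds thirteen remainder terms and uses three substantial results:

- the central limit theorem of Chen and Qin (2010);
- the optimal rate of principal subspace estimation of Cai et al. (2013);
- the limit law of the largest Wishart eigenvalue (Johnstone, 2001; El Karoui, 2003).

Related tests have been studied since. Wang and Xu (2018) examined the role of $p/n^2$ in the normal approximation after projection. Aoshima and Yata (2018) treated non-normal data with distinct spikes, using noise-reduced eigenvectors. Wang et al. (2026) analysed a projected test for time series through subspace perturbation and comparison with an oracle. Closest in spirit to this paper is Wang (2027), who uses interlacing to avoid eigenvalue separation for a different statistic, with negative weights. The comparison of proofs made here is with WX. I know the theorems of Wang and Xu (2018) through the account in Wang (2027), and have not examined the full proofs in these four papers.

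The proof below uses neither the oracle statistic nor the three results listed above. Its tools are the Courant–Fischer formula, the independence of a normal sample mean from the residuals, and the classical limit theorems. Two of its steps are known, and both are proved here in full. One is the net bound for the norm of a Gaussian matrix (Vershynin, 2018, Section 4.4). The other is the observation that the part of a low-rank matrix missed by the leading singular vectors of a noisy copy has at most twice the norm of the noise (Drineas and Ipsen, 2018, Corollary 2.4; Luo et al., 2020, Theorem 2). The contribution is to show that this observation and a rank count control the whole statistic.

Section 2 fixes the model. Section 3 states a criterion for asymptotic normality and recalls the test. Section 4 gives the main theorem, Section 5 treats $\Sigma_1\neq\Sigma_2$, and Section 6 concludes. The Appendix contains all proofs.

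## 2. Model and assumptions

The assumptions are those of WX, with the same numbering.

**Assumption 1.** *$n_1,n_2,p\to\infty$ and $n_1/n_2\to\xi\in(0,\infty)$.*

**Assumption 2.** *For $k=1,2$ and $i=1,\dots,n_k$,*

$$X_{ki}=\mu_k+A_kU_{ki}+Z_{ki},\qquad A_k=V_k\operatorname{diag}(\lambda_{k1}^{1/2},\dots,\lambda_{kr_k}^{1/2}).$$

*The vectors $U_{ki}\sim N_{r_k}(0,I_{r_k})$ and $Z_{ki}\sim N_p(0,\sigma_k^2I_p)$ are mutually independent, $V_k^TV_k=I_{r_k}$, and $\lambda_{k1}\ge\dots\ge\lambda_{kr_k}>0$. The numbers $r_k$ and $\sigma_k^2>0$ are fixed. The other parameters may vary with $n$.*

**Assumption 3.** *There are constants $c,\kappa>0$ and $\beta\ge1/2$ such that every $\lambda_{kj}$ lies in $[cp^\beta,\kappa cp^\beta]$.*

**Assumption 4.** *$V_k$, $\lambda_{kj}$, $r_k$ and $\sigma_k$ do not depend on $k$. The index $k$ is then omitted from them and from $A_k$.*

**Assumption 5.** *$\sqrt p/n\to0$.*

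Let $S=\{(n_1-1)S_1+(n_2-1)S_2\}/(n-2)$, and write

$$\delta=\mu_1-\mu_2,\qquad \tau=\frac1{n_1}+\frac1{n_2},\qquad \gamma=\frac{\sigma_1^2}{n_1}+\frac{\sigma_2^2}{n_2},\qquad \eta=1+\frac pn .$$

Assumptions 1 and 5 give $\gamma\asymp1/n$ and $\eta=o(\sqrt p)$. The local alternative, which includes $H_0$, is

$$\|\delta\|^2=O(\sqrt p/n).\tag{1}$$

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\lambda_j(\cdot)$ is the $j$th largest eigenvalue.

## 3. Methodology

### 3.1. Motivation

A sample covariance matrix of pure noise has norm $O_P(\eta)$. Suppose that deleting a bounded number of directions brings $S_1$ and $S_2$ down to this size. The next proposition says that this is enough for asymptotic normality. The deleted directions need not be close to the population eigenvectors.

**Proposition 1.** *Under Assumptions 1, 2 and 5, let $\hat P$ be an orthogonal projection matrix determined by $(S_1,S_2)$. Suppose that, for a constant $\rho$,*

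$$\operatorname{rank}(I_p-\hat P)\le\rho,\qquad \|\hat PS_k\hat P\|=O_P(\eta),\quad k=1,2.\tag{2}$$

*If (1) holds, then*

$$\frac{T(\hat P)-\|\hat P\delta\|^2}{\gamma\sqrt{2p}}\xrightarrow{\mathcal L}N(0,1).$$

### 3.2. The test of Wang and Xu

Under Assumption 4, let the columns of $\hat V$ be $r$ leading orthonormal eigenvectors of $S$, and set

$$P=I_p-VV^T,\qquad \hat P=I_p-\hat V\hat V^T,\qquad T_2=T(\hat P).$$

WX write $P=\tilde V\tilde V^T$, so their centring $\|\tilde V^T(\mu_1-\mu_2)\|^2$ is $\|P\delta\|^2$. Their test rejects when

$$Q=\frac{T_2}{\hat\sigma^2\sqrt{2p\tau^2}}$$

exceeds $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. Here $\hat\sigma^2$ is either of

$$\hat\sigma^2_{(1)}=\frac1{p-r}\sum_{j=r+1}^{p}\lambda_j(S),\qquad \hat\sigma^2_{(2)}=\frac1{p-4r}\sum_{j=2r+1}^{p-2r}\lambda_j(S).$$

## 4. Theoretical results

**Theorem 1.** *Suppose that Assumptions 1, 2, 4 and 5 and condition (1) hold. If $\delta=0$ or $\lambda_r/\eta\to\infty$, then*

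$$\frac{T_2-\|P\delta\|^2}{\sigma^2\sqrt{2p\tau^2}}\xrightarrow{\mathcal L}N(0,1).$$

**Remark 1.** Assumption 3 gives $\lambda_r/\eta\ge c\sqrt p/\eta\to\infty$. Hence Theorem 1 contains Theorems 2 and 3 of WX at full strength, including the boundary case $\beta=1/2$. It also allows spikes of different orders, and arbitrary spikes under $H_0$.

The power formula, Theorem 4 of WX, follows.

**Corollary 1.** *Under the conditions of Theorem 1, with either estimator of $\sigma^2$,*

$$\Pr(Q>z_{1-\alpha})=\Phi\Big(-z_{1-\alpha}+\frac{\|P\delta\|^2}{\sigma^2\sqrt{2p\tau^2}}\Big)+o(1).$$

## 5. Unequal variance

Now drop Assumption 4. Let $\hat V_k$ consist of $r_k$ leading orthonormal eigenvectors of $S_k$. Let $P$ and $\hat P$ project onto the orthogonal complements of the column spaces of $(V_1,V_2)$ and $(\hat V_1,\hat V_2)$, respectively. WX use $T_3=T(\hat P)$ and

$$\sigma_n^2=2(p-r_1-r_2)\Big\{\frac{\sigma_1^4}{n_1(n_1-1)}+\frac{\sigma_2^4}{n_2(n_2-1)}+\frac{2\sigma_1^2\sigma_2^2}{n_1n_2}\Big\}.$$

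Let $\lambda_*$ be the smallest nonzero eigenvalue of $A_1A_1^T+A_2A_2^T$.

**Theorem 2.** *Under Assumptions 1, 2 and 5 and condition (1),*

$$\frac{T_3-\|\hat P\delta\|^2}{\sigma_n}\xrightarrow{\mathcal L}N(0,1).$$

*If $\delta=0$ or $\lambda_*/\eta\to\infty$, then $\|\hat P\delta\|^2$ may be replaced by $\|P\delta\|^2$.*

The case $\delta=0$ contains Theorem 5 of WX. Their Theorem 6 asserts the limit with centring $\|P\delta\|^2$ and no condition on $\lambda_*$. This can fail when the two principal spaces nearly coincide.

**Proposition 2.** *There are parameters satisfying Assumptions 1–3 and 5 and condition (1) for which $(T_3-\|P\delta\|^2)/\sigma_n$ does not converge in law to $N(0,1)$.*

## 6. Concluding remarks

The null and local limits, for equal and unequal covariance matrices, all come from Proposition 1. Its proof bounds $\hat PA_k$ directly, instead of multiplying a subspace error by the largest spike. This is why the sizes of the spikes do not appear in it. A lower bound on them is used only to replace the random centring by a deterministic one.

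## Appendix

**Lemma 1.** *If $G$ is a $p\times m$ matrix of independent $N(0,1)$ variables, then $\Pr(\|G\|>6\sqrt{p+m})\to0$ as $p+m\to\infty$.*

*Proof.* A maximal $1/4$-separated subset of the unit sphere of $\mathbb R^d$ has at most $9^d$ points, because the open balls of radius $1/8$ about them are disjoint and lie in a ball of radius $9/8$. Take such sets in $\mathbb R^p$ and $\mathbb R^m$. Moving unit vectors $x,y$ to the nearest points of these sets changes $x^TGy$ by at most $\|G\|/2$. Hence $\|G\|\le2\max x^TGy$, the maximum being over the two sets. Each $x^TGy$ is $N(0,1)$, so the probability in question is at most $9^{p+m}e^{-9(p+m)/2}\to0$. □

Let $Y_k$, $F_k$ and $E_k$ be the matrices with columns $X_{ki}-\bar X_k$, $U_{ki}-\bar U_k$ and $Z_{ki}-\bar Z_k$, each divided by $\sqrt{n_k-1}$. Then

$$S_k=Y_kY_k^T,\qquad Y_k=A_kF_k+E_k,\qquad F_kF_k^T\xrightarrow{P}I_{r_k},\qquad \|E_k\|^2=O_P(\eta).\tag{3}$$

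The third statement is the law of large numbers. The fourth follows from Lemma 1, since centring multiplies a matrix on the right by a projection.

**Proof of Proposition 1.** *The residuals.* Consider

$$M_k=\hat PY_k-E_k=\hat PA_kF_k-(I_p-\hat P)E_k .$$

The first expression, with (2) and (3), gives $\|M_k\|^2=O_P(\eta)$. The second gives $\operatorname{rank}M_k\le r_k+\rho$ and $\hat PM_k=\hat PA_kF_k$. Therefore

$$\|\hat PA_k\|^2\le\|M_k\|^2/\lambda_{r_k}(F_kF_k^T)=O_P(\eta)\tag{4}$$

and

$$\operatorname{tr}(\hat PS_k)=\|E_k+M_k\|_F^2=\|E_k\|_F^2+\operatorname{tr}\{M_k(2E_k+M_k)^T\}=p\sigma_k^2+O_P(\eta).\tag{5}$$

The last step uses $|\operatorname{tr}B|\le\operatorname{rank}(B)\|B\|$ and the fact that $\|E_k\|_F^2\sim\sigma_k^2\chi^2_{p(n_k-1)}/(n_k-1)$ has mean $p\sigma_k^2$ and variance $O(p/n)$.

*The means.* Put

$$g=(\bar Z_1-\bar Z_2)/\sqrt\gamma\sim N_p(0,I_p),\qquad w=\hat P(\delta+A_1\bar U_1-A_2\bar U_2).$$

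Then $\hat P(\bar X_1-\bar X_2)=w+\sqrt\gamma\,\hat Pg$, so

$$\|\hat P(\bar X_1-\bar X_2)\|^2=\|w\|^2+\gamma\|g\|^2+2\sqrt\gamma\,w^Tg-\gamma\|(I_p-\hat P)g\|^2.\tag{6}$$

By (4) and $\|\bar U_k\|^2=O_P(1/n)$, we have $\|w-\hat P\delta\|^2=O_P(\eta/n)=o_P(\sqrt p/n)$. With (1) and the Cauchy–Schwarz inequality, this gives $\|w\|^2=\|\hat P\delta\|^2+o_P(\sqrt p/n)$.

By normality, $g$ is independent of $(E_1,E_2,\{U_{ki}\})$, and hence of $(\hat P,w)$. Given $(\hat P,w)$, the variable $w^Tg$ is $N(0,\|w\|^2)$, and $\|(I_p-\hat P)g\|^2$ has mean at most $\rho$. So the last two terms of (6) are $O_P(p^{1/4}/n)$ and $O_P(1/n)$.

By (5), $\sum_k\operatorname{tr}(\hat PS_k)/n_k=\gamma p+o_P(\sqrt p/n)$. Subtracting this from (6) leaves

$$T(\hat P)-\|\hat P\delta\|^2=\gamma(\|g\|^2-p)+o_P(\sqrt p/n).$$

Divide by $\gamma\sqrt{2p}\asymp\sqrt p/n$ and apply the classical central limit theorem to $\|g\|^2\sim\chi^2_p$. □

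**Proof of Theorem 1.** The matrix $P$ has rank $p-r$ and satisfies $PY_k=PE_k$, and $S$ is a convex combination of $S_1$ and $S_2$. The Courant–Fischer formula and (3) therefore give

$$\|\hat PS\hat P\|=\lambda_{r+1}(S)\le\|PSP\|\le\max_k\|E_k\|^2=O_P(\eta).\tag{7}$$

Since $0\preceq(n_k-1)S_k\preceq(n-2)S$, condition (2) holds with $\rho=r$. Proposition 1, with $\gamma=\sigma^2\tau$, gives the stated limit with centring $\|\hat P\delta\|^2$. This settles the case $\delta=0$.

Suppose that $\lambda_r/\eta\to\infty$. As $\hat P$ and $P$ have equal rank, (4) gives

$$\|\hat P-P\|_F^2=2\operatorname{tr}\{\hat P(I_p-P)\}=2\|\hat PV\|_F^2\le2r\|\hat PA\|^2/\lambda_r=o_P(1).$$

By (1), the two centrings differ by $\delta^T(\hat P-P)\delta=o_P(\sqrt p/n)$. □

This completes the proof of the main theorem. The remaining proofs concern the power formula and Section 5.

**Proof of Corollary 1.** By (5), $(p-r)\hat\sigma^2_{(1)}=\operatorname{tr}(\hat PS)=p\sigma^2+O_P(\eta)$. The sum defining $\hat\sigma^2_{(2)}$ omits $3r$ further eigenvalues, each $O_P(\eta)$ by (7). So both estimators are consistent. The sequence $b_n=\|P\delta\|^2/(\sigma^2\sqrt{2p\tau^2})$ is bounded by (1). Theorem 1 and Slutsky's theorem give $Q-b_n\xrightarrow{\mathcal L}N(0,1)$. The distribution functions converge uniformly because $\Phi$ is continuous, and the formula follows. □

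**Proof of Theorem 2.** The range of $\hat P$ is orthogonal to the columns of $\hat V_k$. Hence, by the Courant–Fischer formula,

$$\|\hat PS_k\hat P\|\le\lambda_{r_k+1}(S_k)\le\|(I_p-V_kV_k^T)Y_k\|^2\le\|E_k\|^2=O_P(\eta).$$

Thus (2) holds with $\rho=r_1+r_2$. Since $\sigma_n^2/(2p\gamma^2)\to1$, Proposition 1 proves the first assertion and the case $\delta=0$.

Suppose that $\lambda_*/\eta\to\infty$. By (1), it is enough to show that both terms on the right of

$$\hat P\delta-P\delta=\hat P(I_p-P)\delta-(I_p-\hat P)P\delta$$

have norm $o_P(1)\|\delta\|$. We can write $(I_p-P)\delta=(A_1,A_2)b$ with $\|b\|^2\le\|\delta\|^2/\lambda_*$. By (4), the first term then has squared norm $O_P(\eta/\lambda_*)\|\delta\|^2$.

For the second term, let $R$ be an orthogonal matrix fixing every column of $V_1$ and $V_2$. Conjugation by $R$ preserves the joint law of $(S_1,S_2)$. For large $n$, $\lambda_{r_k}(S_k)>\lambda_{r_k+1}(S_k)$ almost surely, so $\hat P$ is uniquely defined and $R\hat PR^T$ has the same law as $\hat P$. Hence $\mathrm E\|(I_p-\hat P)x\|^2$ takes the same value at every unit vector $x$ in the range of $P$. Summing over an orthonormal basis of that range shows that this value is at most $\rho/(p-\rho)\to0$. Markov's inequality finishes the proof. □

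**Proof of Proposition 2.** Let $e_1,e_2,e_3$ be the first three coordinate vectors. Take

$$n_1=n_2=p,\quad r_k=\sigma_k=1,\quad\lambda_{k1}=p,\quad V_1=e_1,\quad\mu_1=\sigma_n^{1/2}e_2,\quad\mu_2=0.$$

For $j=2,3$, let model $j$ have $V_2=e_1\cos\theta+e_j\sin\theta$, where $0<\theta<\pi/2$. Both models satisfy Assumptions 1–3 and 5 and condition (1). The centring $\|P\delta\|^2$ is $0$ in model 2 and $\sigma_n$ in model 3.

For fixed $p$, the joint densities of the data in the two models converge to the same normal density as $\theta\to0$. By Scheffé's lemma, we may choose $\theta=\theta_p>0$ so that the total variation distance between the models is at most $1/p$. If the asserted limit held in both, the statistic $T_3/\sigma_n$ would tend to $N(0,1)$ in model 2 and to $N(1,1)$ in model 3. This is impossible, since the total variation distance tends to zero. So the limit fails in at least one of the two models. □

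## References

Aoshima M, Yata K. Two-sample tests for high-dimension, strongly spiked eigenvalue models. Statist Sinica 2018;28:43–62.

Bai Z, Saranadasa H. Effect of high dimension: by an example of a two sample problem. Statist Sinica 1996;6(2):311–29.

Cai TT, Ma Z, Wu Y. Sparse PCA: optimal rates and adaptive estimation. Ann Statist 2013;41(6):3074–110.

Chen SX, Qin YL. A two-sample test for high-dimensional data with applications to gene-set testing. Ann Statist 2010;38(2):808–35.

Drineas P, Ipsen ICF. Low-rank matrix approximations do not need a singular value gap. 2018; arXiv:1801.00670.

El Karoui N. On the largest eigenvalue of Wishart matrices with identity covariance when n, p and p/n tend to infinity. 2003; arXiv:math/0309355.

Johnstone IM. On the distribution of the largest eigenvalue in principal components analysis. Ann Statist 2001;29(2):295–327.

Luo Y, Han R, Zhang AR. A Schatten-q low-rank matrix perturbation analysis via perturbation projection error bound. 2020; arXiv:2008.01312.

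Vershynin R. High-Dimensional Probability. Cambridge University Press, 2018.

Wang J, Huang X, Feng L. Factor-adjusted location tests for high-dimensional time series. 2026; arXiv:2608.08483.

Wang P. When does covariance adjustment cost power in high-dimensional two-sample mean tests? 2027; arXiv:2612.45183.

Wang R, Xu X. High-dimensional two-sample test under spiked covariance. Manuscript. Cited as WX.

Wang R, Xu X. On two-sample mean tests under spiked covariances. J Multivariate Anal 2018;167:225–49.
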